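\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Ber}{\mathrm{Ber}}

\title{Greedy is Optimal Against an Almighty Adversary:\\
Exact Online Contention Resolution for Uniform Matroids and Knapsacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An Online Contention Resolution Scheme (OCRS) rounds a fractional point while an adversary controls the order of the elements. The standard way to withstand an \emph{almighty} adversary, who sees all randomness in advance, is to use a \emph{greedy} OCRS. Livanos showed that for a single item the best greedy OCRS is $1/e$-selectable, while $1/2$ is possible against weaker adversaries. We ask whether such losses are due to the adversary or to the restriction to greedy schemes.

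We prove that they are due entirely to the adversary. For every down-closed constraint, any OCRS that is $c$-selectable against an almighty adversary can be turned into a $c$-selectable greedy OCRS. We then determine the optimal selectability for two basic constraints. For $k$-uniform matroids it is exactly $\max_{\mu} \frac{\mu}{k}\Pr[\Poi(\mu)<k]$, for every $k$, and it can be attained without knowing the fractional point if and only if $k\ge 4$. Previously, only the case $k=1$ and the asymptotic order of the loss were known. For knapsack constraints it is exactly $1/(2e)\approx 0.184$, which improves on the $3/2-\sqrt2\approx 0.086$ of Feldman, Svensson and Zenklusen.
\end{abstract}

\section{Introduction}

Many online allocation problems are solved in two stages. A relaxation first prescribes how often each request should be served. A rounding procedure then follows this prescription as closely as it can while the requests arrive one at a time. A seller with $k$ identical goods, or a server with a fixed amount of memory, would like to promise every request a good chance of being served.

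What can be promised depends on who chooses the arrival order. When the order is chosen by a party with private information, it may be correlated with everything that the algorithm regards as random. In this paper we characterize the promises that survive arbitrary correlation of this kind, and we compute the best ones for cardinality and knapsack constraints.

\subsection{Greedy Schemes and the Almighty Adversary}

Contention resolution schemes are due to Chekuri, Vondr\'ak and Zenklusen \cite{crs}, and their online version to Feldman, Svensson and Zenklusen \cite{ocrs}. Each element $u$ is \emph{active} independently with probability $x_u$. An OCRS has to select a feasible set of active elements online, so that each active element is selected with probability at least $c$. An \emph{almighty} adversary orders the elements after seeing both the active set and the algorithm's coins.

The schemes of \cite{ocrs} withstand this adversary because they are \emph{greedy}. They commit in advance to a down-closed family of feasible sets, and then accept whatever keeps them inside it. This looks like a serious restriction. A greedy scheme cannot react to the order in which it saw the elements, to the inactive elements, or to the elements it has rejected. Livanos \cite{livanos} proved that the optimal greedy selectability for a single item is $1/e$, and so separated greedy schemes from the $1/2$-selectable scheme of Alaei \cite{alaei}. However, Alaei's scheme also faces a weaker adversary. This leads to our question.

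\begin{quote}
\emph{Can a non-greedy OCRS ever do better than a greedy one against an almighty adversary? What exactly does this adversary cost beyond a single item?}
\end{quote}

\subsection{Our contributions}

We have four main contributions:
\begin{itemize}
\item Against an almighty adversary, greedy OCRSs are as powerful as arbitrary ones, for every down-closed constraint (Theorem~\ref{thm:equiv}).
\item We find the optimal selectability of $k$-uniform matroids for every $k$ (Theorems~\ref{thm:scheme} and~\ref{thm:tight}).
\item We determine the values of $k$ for which an optimal scheme can be \emph{oblivious}, that is, independent of $x$ (Theorems~\ref{thm:scheme} and~\ref{thm:oblivious}).
\item We find the optimal selectability of knapsack constraints (Theorem~\ref{thm:knapsack}).
\end{itemize}

The first result is proved in Section~\ref{sec:equiv}.

\begin{theorem}\label{thm:equiv}
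A down-closed constraint has an OCRS that is $c$-selectable against an almighty adversary if and only if it has a $c$-selectable greedy OCRS. The same holds when both schemes are required to be oblivious.
\end{theorem}

Thus an impossibility result for greedy schemes applies to all online algorithms, and finding the optimal constant becomes an extremal problem about set systems. To state its solution for cardinality constraints, let
\[
\alpha_k=\max_{\mu>0}\ \frac{\mu}{k}\,\Pr[\Poi(\mu)\le k-1],
\]
and let $\lambda_k$ be the maximizer. The first values, rounded, are
\[
\begin{array}{c|ccccc}
k & 1&2&3&4&5\\\hline
\lambda_k & 1&1.618&2.270&2.945&3.640\\
\alpha_k & 1/e&0.420&0.457&0.486&0.509
\end{array}
\]
and $\alpha_k=1-(1+o(1))\sqrt{(\ln k)/k}$. The next theorem is proved in Section~\ref{sec:scheme}.

\begin{theorem}\label{thm:scheme}
For every $k\ge1$, $k$-uniform matroids have an $\alpha_k$-selectable greedy OCRS. For $k\ge4$ the scheme is oblivious.
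\end{theorem}

The scheme discards some elements at random and accepts the first $k$ active ones among the rest. The main point is that nothing more elaborate helps. For $k=1$ a down-closed family is just a set of allowed elements. For larger $k$ it is an arbitrary simplicial complex, and all of these have to be ruled out. We do so in Section~\ref{sec:tight}, by reducing to a sharp inequality for pure birth processes.

\begin{theorem}\label{thm:tight}
Let $n>k\ge1$. If an OCRS for the $k$-uniform matroid on $n$ elements is $c$-selectable against an almighty adversary, then $c\le\frac{n}{n-k}\,\alpha_k$.
\end{theorem}

The equality case of that inequality shows that the condition $k\ge4$ cannot be dropped.

\begin{theorem}\label{thm:oblivious}
For $k\in\{1,2,3\}$ there is a $\delta>0$ such that, for all large $n$, no oblivious OCRS for the $k$-uniform matroid on $n$ elements is $(\alpha_k-\delta)$-selectable against an almighty adversary.
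\end{theorem}

In Section~\ref{sec:knapsack} we let the elements have sizes $s_u\in(0,1]$, with the usual relaxation $\sum_u s_ux_u\le1$.

\begin{theorem}\label{thm:knapsack}
Every knapsack constraint has a $\frac1{2e}$-selectable greedy OCRS. For every $\eps>0$, some knapsack constraint has no OCRS that is $(\frac1{2e}+\eps)$-selectable against an almighty adversary.
\end{theorem}

Finally, our results call for a correction. The second part of \cite[Theorem 1.4]{livanos} claims selectability $1-1/e$ for transversal matroids in which every element has at least three neighbors. The $3$-uniform matroid is of this kind, and $\alpha_3<1-1/e$. In Section~\ref{sec:transversal} we show that no lower bound on the degrees improves the worst case at all.

\begin{proposition}\label{prop:transversal}
For all $d\ge1$ and $\eps>0$ there is a transversal matroid, presented with exactly $d$ neighbors per element, that has no $(1/e+\eps)$-selectable greedy OCRS.
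\end{proposition}

\subsection{Related work}

Besides \cite{livanos}, the closest work is that of Dinev and Weinberg \cite{dw}. They show that the optimal selectability of $k$-uniform matroids against an almighty adversary is $1-\Theta(\sqrt{(\log k)/k})$. The scheme that achieves this order discards every element with the same probability, and goes back to Hajiaghayi, Kleinberg and Sandholm \cite{hks}. For $k\ge4$ our scheme is that one, with the best parameter, and what is new is its exact optimality. For $k\le3$ we borrow from \cite{livanos} the idea of discarding elements with large $x_u$ more often.

Better guarantees are possible against weaker adversaries. For $k$-uniform matroids the optimum is then $1-\Theta(1/\sqrt k)$ \cite{alaei,hks}, and Jiang, Ma and Zhang \cite{jmz} characterize it for every $k$. Aminian, Niazadeh and Nuti \cite{ann} find the optimum within the class of stationary schemes. For knapsacks, \cite{jmz} gives a tight $1/(3+e^{-2})$ when the order is fixed. The best earlier greedy knapsack scheme that we know of is the $(3/2-\sqrt2)$-selectable one of \cite{ocrs}. Ours combines the slots that Shmoys and Tardos \cite{st} introduced for generalized assignment with a single-item rule of Vondr\'ak, reported in \cite{livanos}.

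Fu et al.\ \cite{fu} study oblivious OCRSs for a single item against an offline adversary. Dughmi, Livanos and Nuti \cite{dln}, building on Arnosti and Ma \cite{am}, show that for random arrivals an oblivious scheme can be optimal exactly when $k\ge5$. Theorems~\ref{thm:scheme} and~\ref{thm:oblivious} give the corresponding threshold for the almighty adversary. Abdi, Banihashem, Hajiaghayi and Mittal \cite{abhm} obtain a $1/2$-competitive matroid prophet inequality against an almighty adversary. Their guarantee concerns total value, whereas an OCRS has to protect each element separately.

\subsection{Roadmap}

Section~\ref{sec:prelim} fixes definitions, and Section~\ref{sec:equiv} reduces arbitrary schemes to greedy ones. Sections~\ref{sec:scheme} and~\ref{sec:tight} treat uniform matroids, Section~\ref{sec:knapsack} knapsacks, and Section~\ref{sec:transversal} transversal matroids. Two calculations are deferred to Appendix~\ref{app}.

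\section{Preliminaries}\label{sec:prelim}

A \emph{constraint} consists of a finite ground set $\cN$, a down-closed family $\cI\subseteq2^{\cN}$ of feasible sets, and a relaxation $\cP\subseteq[0,1]^{\cN}$. Down-closed families always contain $\emptyset$. For a matroid, $\cP$ is the matroid polytope. In particular, the $k$-uniform matroid has $\cI=\{S:|S|\le k\}$ and $\cP=\{x\in[0,1]^\cN:\sum_ux_u\le k\}$. Given $x\in\cP$, the active set $R=R(x)$ contains each $u$ independently with probability $x_u$. We write $S+u$ for $S\cup\{u\}$.

\begin{definition}[OCRS and almighty adversary \cite{ocrs,dw}]
An \emph{OCRS} is given the constraint, the point $x$, and a random seed independent of $R$. The elements then arrive one at a time, each revealing whether it is active. The scheme may select an active element only upon its arrival, and on every input it keeps the selected set in $\cI$. It is \emph{oblivious} if it does not read $x$.

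An \emph{almighty adversary} chooses the order as a function of $x$, $R$ and the seed. The scheme is \emph{$c$-selectable against an almighty adversary} if $\Pr[u\text{ is selected}\mid u\in R]\ge c$ for every such adversary, every $x\in\cP$, and every $u$ with $x_u>0$.
\end{definition}

Let $\cF$ be down-closed and $A\subseteq\cN$. We call $u$ \emph{safe for $(\cF,A)$} if $I+u\in\cF$ whenever $I\subseteq A$ and $I\in\cF$. This property does not depend on whether $u\in A$. We put
\[
\sigma_u(\cF,x)=\Pr[u\text{ is safe for }(\cF,R(x))].
\]

\begin{definition}[Greedy OCRS \cite{ocrs}]
A \emph{greedy OCRS} uses $x$ and its seed to choose a down-closed family $\cF\subseteq\cI$. It selects an active element exactly when the selected set stays in $\cF$. It is \emph{$c$-selectable} if $\E_\cF[\sigma_u(\cF,x)]\ge c$ for every $x\in\cP$ and every $u$ with $x_u>0$.
\end{definition}

When $k$ is fixed, we write $G(\mu)=\Pr[\Poi(\mu)\le k-1]$, $\lambda=\lambda_k$ and $b=\lambda/k$. The function $G$ is decreasing, and $\alpha_k=b\,G(\lambda)$. The following facts are proved in Appendix~\ref{app:lambda}.

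\begin{lemma}\label{lem:lambda}
The function $\mu G(\mu)$ has a unique maximizer $\lambda_k$, and $\lambda_k\le k$. We have $\lambda_1=1$, $\lambda_2=(1+\sqrt5)/2$, $2.26<\lambda_3<2.27$, and $\lambda_k<k-1$ for $k\ge4$. As $k\to\infty$, $1-\alpha_k\sim\sqrt{(\ln k)/k}$.
\end{lemma}

\section{Greedy OCRSs suffice against an almighty adversary}\label{sec:equiv}

In this section we prove Theorem~\ref{thm:equiv}. A greedy OCRS selects every safe active element, whatever the order. This gives one direction.

For the other, let $\pi$ be an arbitrary OCRS. Fix $x$ and the seed, so that $\pi$ is deterministic. For $u\in A\subseteq\cN$, call $u$ \emph{sure in $A$} if $\pi$ selects $u$ whenever the first $|A|$ arrivals are the elements of $A$, all active, in any order. This is well defined because $\pi$ is online. Every ordering of a subset of $A$ is a prefix of an ordering of $A$, and hence
\begin{equation}\label{eq:sure}
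u\in B\subseteq A\ \text{ and $u$ is sure in $A$}\quad\Longrightarrow\quad u\text{ is sure in }B.
\end{equation}
Our family consists of the sets that can be built by adding one sure element at a time:
\[
\cF=\big\{S:\ S\text{ has an ordering }u_1,\dots,u_m\text{ with $u_j$ sure in $\{u_1,\dots,u_j\}$ for all }j\big\}.
\]

\begin{lemma}\label{lem:family}
The family $\cF$ is down-closed and contained in $\cI$. If $u$ is sure in $A$, then $u$ is safe for $(\cF,A)$.
\end{lemma}
\begin{proof}
Let $u_1,\dots,u_m$ witness that $S\in\cF$. By \eqref{eq:sure}, the ordering induced on a subset of $S$ is a witness for that subset. If $u_1,\dots,u_m$ arrive first, in this order and all active, then $\pi$ selects all of them. Hence $S\in\cI$.

Now let $u$ be sure in $A$, and let $I\subseteq A\setminus\{u\}$ belong to $\cF$. By \eqref{eq:sure}, $u$ is sure in $I+u$. Appending $u$ to a witness for $I$ shows that $I+u\in\cF$.
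\end{proof}

Suppose that $\pi$ is $c$-selectable against an almighty adversary. Consider the greedy OCRS that draws a seed for $\pi$ and uses the resulting family $\cF$. It is oblivious if $\pi$ is. Fix $u$ with $x_u>0$. Whenever $u$ is active but not sure in $R$, an almighty adversary can present $R$ first, in an order on which $\pi$ rejects $u$. Against this adversary,
\[
c\le\Pr[\pi\text{ selects }u\mid u\in R]\le\Pr[u\text{ is sure in }R\mid u\in R]\le\E_\cF[\sigma_u(\cF,x)],
\]
where the last step uses Lemma~\ref{lem:family}. This proves Theorem~\ref{thm:equiv}.

\begin{remark}
We do not claim that the conversion runs in polynomial time. We use it only for impossibility results, and the schemes below are explicit.
\end{remark}

\section{An $\alpha_k$-selectable greedy OCRS for $k$-uniform matroids}\label{sec:scheme}

We now prove Theorem~\ref{thm:scheme}. Declare each element $u$ \emph{eligible} independently with probability
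\[
q_u=\begin{cases} b & \text{if }k\ge4,\\[2pt] \dfrac{b\,G(\lambda)}{G(\lambda-bx_u)} & \text{if }k\le3.\end{cases}
\]
In both cases $q_u\le b\le1$. Let $\cF$ consist of all sets of at most $k$ eligible elements. This is a greedy OCRS, and for $k\ge4$ it does not read $x$.

Put $y_u=bx_u$ and $p_u=q_ux_u$, so that $\sum_uy_u\le\lambda$. The next lemma says that the worst competition comes from many unlikely elements. Its proof is in Appendix~\ref{app:poisson}.

\begin{lemma}\label{lem:poisson}
For every $S\subseteq\cN$, independent variables $X_v\sim\Ber(p_v)$ satisfy
\[
\Pr\Big[\sum_{v\in S}X_v\le k-1\Big]\ge G\Big(\sum_{v\in S}y_v\Big).
\]
\end{lemma}

An element $u$ is safe if it is eligible and at most $k-1$ other elements are both eligible and active. Applying Lemma~\ref{lem:poisson} with $S=\cN\setminus\{u\}$, we get
\[
\E_\cF[\sigma_u(\cF,x)]\ge q_u\,G(\lambda-y_u)\ge b\,G(\lambda)=\alpha_k,
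\]
which proves Theorem~\ref{thm:scheme}.

\section{$\alpha_k$ is tight}\label{sec:tight}

In this section we prove Theorems~\ref{thm:tight} and~\ref{thm:oblivious}. The idea is to let the active elements arrive at random times. A greedy scheme then accepts at a rate proportional to the number of elements it is still willing to take. This rate never increases, and it changes only when an element is accepted. We show that a constant rate is the best among all processes with these two properties.

\subsection{An inequality for pure birth processes}

Let $a=(a_1,\dots,a_k)$ with $a_1\ge\dots\ge a_k\ge0$, and set $a_{k+1}=0$. Consider the continuous-time Markov chain on $\{1,\dots,k+1\}$ that starts at $1$ and moves from $j$ to $j+1$ at rate $a_j$. Let $J$ be its state at time $1$, and define
\[
h(a)=\E[a_J].
\]
The law of $J$ is given by the exponential of a matrix that is linear in $a$, so $h$ is continuous.

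\begin{lemma}\label{lem:birth}
We have $h(a)\le k\alpha_k$, with equality if and only if $a=(\lambda,\dots,\lambda)$.
\end{lemma}
\begin{proof}
Let $m$ be the number of positive entries of $a$. Take independent exponential variables $E_1,\dots,E_k$ of mean $1$. For $j\le m$, the chain leaves state $j$ at time $T_j=\sum_{i\le j}E_i/a_i$. Thus $J\le j$ exactly when $T_j>1$, and telescoping gives
\begin{equation}\label{eq:telescope}
h(a)=\sum_{j=1}^m(a_j-a_{j+1})\Pr[T_j>1].
\end{equation}

We compare every $T_j$ with the sum of \emph{all} $k$ exponentials, $\Gamma=E_1+\dots+E_k$. We use three standard facts: $\Pr[\Gamma>\mu]=G(\mu)$; the vector $(E_i/\Gamma)_{i\le k}$ is independent of $\Gamma$; and each of its entries has mean $1/k$. In particular, $Y_j=T_j/\Gamma$ is independent of $\Gamma$. By the definition of $\alpha_k$, we have $G(1/t)\le k\alpha_k t$ for all $t>0$, with equality only at $t=1/\lambda$. Therefore
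\begin{equation}\label{eq:gamma}
\Pr[T_j>1]=\E[G(1/Y_j)]\le k\alpha_k\,\E[Y_j]=\alpha_k\sum_{i\le j}\frac1{a_i}.
\end{equation}
The coefficients in \eqref{eq:telescope} are nonnegative, so
\[
h(a)\le\alpha_k\sum_{i=1}^m\frac1{a_i}\sum_{j=i}^m(a_j-a_{j+1})=m\alpha_k\le k\alpha_k.
\]

Equality requires $m=k$. It also requires $Y_j=1/\lambda$ almost surely for every $j$ with $a_j>a_{j+1}$. For $j<k$, the variable $Y_j$ is smaller than $1/\lambda$ with positive probability, since $E_k$ can be arbitrarily large. So all the $a_j$ are equal, and then $Y_k=1/a_1$ forces $a_1=\lambda$. Conversely, $h(\lambda,\dots,\lambda)=\lambda G(\lambda)=k\alpha_k$.
\end{proof}

\subsection{From set systems to birth processes}

Let $\cF$ be a down-closed family whose sets have size at most $k$. For $I\in\cF$, put
\[
D(I)=\{u\notin I: I+u\in\cF\}.
\]
Define a random sequence of sets by $I_0=\emptyset$ and $I_j=I_{j-1}+u_j$, where $u_j$ is uniform in $D(I_{j-1})$. The sequence stops when there is nothing to add. Let $d_j=|D(I_{j-1})|$, with $d_j=0$ after the sequence has stopped. We call the random vector $d=(d_1,\dots,d_k)$ the \emph{profile} of $\cF$. Since $\cF$ is down-closed, $D(I_j)\subseteq D(I_{j-1})$, and so $d_1\ge\dots\ge d_k\ge d_{k+1}=0$.

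\begin{lemma}\label{lem:profile}
Let $x_u=p\in(0,1)$ for all $u$, and let $y=-\ln(1-p)$. Then
\[
p(1-p)\sum_{u\in\cN}\sigma_u(\cF,x)\le\E[h(yd)]\le k\alpha_k.
\]
\end{lemma}
\begin{proof}
Give each element an independent Poisson clock of rate $y$. The set $R$ of elements whose clocks ring during $[0,1]$ is distributed as $R(x)$. Maintain a set $I(t)$, starting from $I(0)=\emptyset$. Whenever the clock of an element of $D(I(t))$ rings, add that element.

This is a continuous-time Markov chain whose jump chain is $I_0,I_1,\dots$. Conditionally on the entire jump chain, its holding times are independent and exponential, with rates $yd_1,yd_2,\dots$. Hence
\[
y\,\E\,|D(I(1))|=\E[h(yd)].
\]
The set $I(1)$ belongs to $\cF$ and is contained in $R$. So every $u\notin R$ that is safe for $(\cF,R)$ lies in $D(I(1))$. Safety of $u$ is independent of the event $u\notin R$, which gives
\[
(1-p)\sum_u\sigma_u(\cF,x)\le\E\,|D(I(1))|.
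\]
The first inequality of the lemma follows because $p\le y$. The second is Lemma~\ref{lem:birth}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
By Theorem~\ref{thm:equiv}, we may assume that the scheme is greedy. Apply Lemma~\ref{lem:profile} with $p=k/n$ and average over $\cF$. This yields
\begin{equation}\label{eq:first}
c\,k\Big(1-\frac kn\Big)\le\E[h(yd)]\le k\alpha_k,
\end{equation}
where the expectation is now over both $\cF$ and its profile.
\end{proof}

\subsection{Oblivious schemes}

\begin{proof}[Proof of Theorem~\ref{thm:oblivious}]
Fix $k\le3$ and suppose that the statement fails. By Theorem~\ref{thm:equiv}, along some sequence $n\to\infty$ there are oblivious $c_n$-selectable greedy OCRSs with $c_n\to\alpha_k$. Each is a single distribution over families $\cF$, used for all $x$. Let $a=yd$, where $y=-\ln(1-k/n)$, and note that $ny\to k$.

By \eqref{eq:first}, $\E[h(a)]\to k\alpha_k$. For large $n$, the vector $a$ lies in the compact set $\{2k\ge a_1\ge\dots\ge a_k\ge0\}$. On this set $h$ is continuous and, by Lemma~\ref{lem:birth}, has a unique maximizer. It follows that $a\to(\lambda,\dots,\lambda)$ in probability, that is,
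\begin{equation}\label{eq:converge}
d_j/n\to b\quad\text{in probability, for each }j\le k.
\end{equation}

We now test the same schemes on other points. The quantity $\E_\cF[\sigma_u(\cF,x)]$ is a polynomial in $x$, so by continuity it is at least $c_n$ even when $x_u=0$. Choose $u,v_1,\dots,v_k$ independently and uniformly from $\cN$, and let $x$ be the indicator vector of $V=\{v_1,\dots,v_k\}$. Then $R(x)=V$. With probability $1-o(1)$ the $k+1$ choices are distinct. In that case $u$ can be safe only if $\{u\}\in\cF$ and $V\notin\cF$.

Condition on $\cF$. Then $\{u\}\in\cF$ with probability $d_1/n$, independently of $V$. Each ordered $k$-tuple of distinct elements forming a set of $\cF$ is produced by the sequence $I_0,I_1,\dots$ with probability $\prod_j1/d_j$, where the $d_j$ are evaluated along that tuple. The number of such tuples is therefore $\E[\prod_jd_j\mid\cF]$. Together with \eqref{eq:converge}, this gives
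\begin{equation}\label{eq:second}
c_n\le\E\Big[\frac{d_1}{n}\Big(1-\prod_{j=1}^k\frac{d_j}{n}\Big)\Big]+o(1)=b(1-b^k)+o(1).
\end{equation}
For $k=1,2,3$, the value of $b(1-b^k)$ is at most $0$, $0.28$ and $0.44$, respectively, while $\alpha_k$ exceeds $0.36$, $0.41$ and $0.45$. This contradicts $c_n\to\alpha_k$.
\end{proof}

\begin{remark}
The inequality in \eqref{eq:second} holds for every oblivious greedy OCRS, and for $k=1$ it gives $c_n\le1/4+o(1)$. So the $1/4$-selectable scheme of \cite{ocrs}, which discards each element with probability $1/2$, is the optimal oblivious single-item OCRS against an almighty adversary. Against an offline adversary the optimum is $1/e$ \cite{fu}.
\end{remark}

\section{Extension to Knapsack Constraints}\label{sec:knapsack}

In this section we prove Theorem~\ref{thm:knapsack}. Here $\cI=\{S:\sum_{u\in S}s_u\le1\}$ and $\cP=\{x\in[0,1]^\cN:\sum_us_ux_u\le1\}$. We ignore elements with $x_u=0$. The first ingredient is Vondr\'ak's single-item rule from \cite{livanos}, applied to several \emph{slots} at once.

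\begin{lemma}\label{lem:slots}
Let $z_{uj}\ge0$ satisfy $\sum_jz_{uj}=x_u$ for every element $u$, and $\sum_uz_{uj}\le1$ for every slot $j$. Independently for each $u$, assign $u$ to at most one slot, choosing slot $j$ with probability $(1-e^{-z_{uj}})/x_u$. Then, for each $u$, with probability at least $1/e$ it is assigned to a slot that contains no other active element.
\end{lemma}
\begin{proof}
The assignment is well defined because $1-e^{-z}\le z$. An element $v$ is both active and assigned to slot $j$ with probability $1-e^{-z_{vj}}$. Hence the probability in question is
\[
\sum_j\frac{1-e^{-z_{uj}}}{x_u}\prod_{v\ne u}e^{-z_{vj}}
\ \ge\ \sum_j\frac{1-e^{-z_{uj}}}{x_u}\,e^{z_{uj}-1}
\ =\ \frac1{e\,x_u}\sum_j(e^{z_{uj}}-1)\ \ge\ \frac1e.\qedhere
\]
\end{proof}

We choose the slots as Shmoys and Tardos \cite{st} do. Sort the elements from largest to smallest. In this order, lay intervals of lengths $x_u$ end to end, starting at $0$. Let $m=\lceil\sum_ux_u\rceil$, and for $j=1,\dots,m$ let $z_{uj}$ be the length of the part of $u$'s interval that lies in $[j-1,j]$. These numbers satisfy the hypotheses of Lemma~\ref{lem:slots}. Let $\theta_j=\max\{s_u:z_{uj}>0\}$.

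\begin{lemma}\label{lem:fit}
We have $\theta_1\le1$ and $\theta_2+\dots+\theta_m\le1$.
\end{lemma}
\begin{proof}
The first claim holds because all sizes are at most $1$. For $j<m$ we have $\sum_uz_{uj}=1$, and every $u$ with $z_{uj}>0$ has size at least $\theta_{j+1}$. Thus $\theta_{j+1}\le\sum_us_uz_{uj}$. Summing over $j$ gives $\theta_2+\dots+\theta_m\le\sum_us_ux_u\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:knapsack}]
Assign the elements to slots as in Lemma~\ref{lem:slots}, and flip an independent fair coin. On heads, open slot $1$ only. On tails, open all the other slots. Let $\cF$ consist of the sets whose elements are assigned to distinct open slots. This family is down-closed, and $\cF\subseteq\cI$ by Lemma~\ref{lem:fit}. An element is safe if its slot is open and contains no other active element. By Lemma~\ref{lem:slots}, this happens with probability at least $1/(2e)$.

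For the upper bound, take $n\ge2$ elements of the same size $s\in(1/2,1]$, and let $x_u=p=1/(sn)$. Feasible sets have at most one element. By Theorem~\ref{thm:equiv} and Lemma~\ref{lem:profile} with $k=1$, selectability $c$ against an almighty adversary requires $p(1-p)nc\le1/e$. That is, $c\le s/(e(1-p))$. Now let $n\to\infty$ and $s\downarrow1/2$.
\end{proof}

\section{Transversal Matroids of Large Degree}\label{sec:transversal}

The proof of \cite[Theorem 1.4]{livanos} assumes that the neighbors of each right-hand vertex have total $x$-value at most $1$. Points of a transversal matroid polytope need not satisfy this. The $1/e$ guarantee in that theorem is nevertheless correct. Write $x$ as a convex combination of independent sets, and average the matchings that cover them. The result is a vector $z$ as in Lemma~\ref{lem:slots}, with the right-hand vertices as slots, and all slots can be opened. It is the improvement for large degrees that fails. To show this we use the union of a partition matroid and a uniform matroid, as Husi\'c, Koh, Loho and V\'egh \cite{hklv} do in their study of the correlation gap.

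\begin{proof}[Proof of Proposition~\ref{prop:transversal}]
Take disjoint groups $U_1,\dots,U_m$ of $n$ elements each. Every element of $U_i$ is adjacent to one vertex private to $U_i$ and to $d-1$ vertices shared by all groups. Every independent set $S$ satisfies
\begin{equation}\label{eq:excess}
\sum_i(|S\cap U_i|-1)^+\le d-1.
\end{equation}
Let $x_u=1/n$ for all $u$. This point is in the polytope, since any choice of one element per group is independent.

Fix a down-closed family $\cF$ of independent sets, and let $K$ be the set of safe active elements. Run the greedy rule for $\cF$ in a fixed order that lists the groups one after another. It selects all of $K$. Let $S_i$ be the set selected before group $i$, let $g_i$ be the number of elements selected from $U_i$, and let
\[
L_i=\{u\in U_i:S_i+u\in\cF\}.
\]
Then $K\cap U_i\subseteq R\cap L_i$.

Suppose that $u\in K\cap U_i$ and that $R\cap L_i$ contains another element $v$. Since $u$ is safe, $S_i+v+u\in\cF$. If the greedy rule selected only $u$ from $U_i$, it would have had no reason to reject $v$. So $g_i\ge2$, and $|K\cap U_i|\le g_i\le2(g_i-1)$. In all cases, therefore,
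\[
|K\cap U_i|\le\mathbf 1\big[|R\cap L_i|=1\big]+2(g_i-1)^+.
\]
The set $L_i$ is independent of $R\cap U_i$. So the indicator has expectation at most
\[
\max_{0\le\ell\le n}\ \frac\ell n\Big(1-\frac1n\Big)^{\ell-1}=\Big(1-\frac1n\Big)^{n-1}.
\]
By \eqref{eq:excess}, $\E|K|\le m(1-1/n)^{n-1}+2(d-1)$. On the other hand, a $c$-selectable greedy OCRS has $\E|K|\ge cm$ on average over $\cF$. Taking $m$ and $n$ large gives $c<1/e+\eps$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{abhm} H.~Abdi, K.~Banihashem, M.~Hajiaghayi and D.~Mittal. Optimal matroid prophets against almighty adversaries and delegation. arXiv:2611.30933, 2026.

\bibitem{alaei} S.~Alaei. Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. \emph{SIAM Journal on Computing}, 43(2):930--972, 2014.

\bibitem{ann} M.~R. Aminian, R.~Niazadeh and P.~Nuti. Stationary online contention resolution schemes: Theory and applications to Bayesian online resource allocation. arXiv:2603.21532, 2026.

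\bibitem{am} N.~Arnosti and W.~Ma. Tight guarantees for static threshold policies in the prophet secretary problem. In \emph{EC}, 2022.

\bibitem{crs} C.~Chekuri, J.~Vondr\'ak and R.~Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. In \emph{STOC}, 2011.

\bibitem{dw} A.~Dinev and S.~M. Weinberg. Simple and optimal online contention resolution schemes for $k$-uniform matroids. In \emph{ITCS}, 2024. arXiv:2309.10078.

\bibitem{dln} S.~Dughmi, V.~Livanos and P.~Nuti. Optimal contention resolution from samples. arXiv:2611.08673, 2026.

\bibitem{ocrs} M.~Feldman, O.~Svensson and R.~Zenklusen. Online contention resolution schemes. In \emph{SODA}, 2016. arXiv:1508.00142.

\bibitem{fu} H.~Fu, P.~Lu, Z.~G. Tang, A.~Turkieltaub, H.~Wu, J.~Wu and Q.~Zhang. Oblivious online contention resolution schemes. In \emph{SOSA}, 2022. arXiv:2111.10607.

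\bibitem{hks} M.~Hajiaghayi, R.~Kleinberg and T.~Sandholm. Automated online mechanism design and prophet inequalities. In \emph{AAAI}, 2007.

\bibitem{hoeffding} W.~Hoeffding. On the distribution of the number of successes in independent trials. \emph{Annals of Mathematical Statistics}, 27(3):713--721, 1956.

\bibitem{hklv} E.~Husi\'c, Z.~K. Koh, G.~Loho and L.~A. V\'egh. On the correlation gap of matroids. In \emph{IPCO}, 2023.

\bibitem{jmz} J.~Jiang, W.~Ma and J.~Zhang. Tight guarantees for multi-unit prophet inequalities and online stochastic knapsack. In \emph{SODA}, 2022.

\bibitem{livanos} V.~Livanos. Simple and optimal greedy online contention resolution schemes. In \emph{NeurIPS}, 2022. Theorem numbers refer to arXiv:2111.13253.

\bibitem{st} D.~B. Shmoys and \'E.~Tardos. An approximation algorithm for the generalized assignment problem. \emph{Mathematical Programming}, 62:461--474, 1993.

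\end{thebibliography}

\appendix

\section{Omitted Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:lambda}}\label{app:lambda}

Since $G'(\mu)=-e^{-\mu}\mu^{k-1}/(k-1)!$, we have
\[
\frac{d}{d\mu}\,\mu G(\mu)=\frac{e^{-\mu}\mu^k}{(k-1)!}\,\big(\rho(\mu)-1\big),
\qquad\text{where}\quad
\rho(\mu)=\sum_{j=0}^{k-1}\frac{(k-1)!}{j!\,\mu^{k-j}}.
\]
The function $\rho$ decreases strictly from $\infty$ to $0$. So the maximizer is unique, and it is the solution of $\rho(\mu)=1$. Each term of $\rho(k)$ is at most $1/k$, whence $\lambda_k\le k$. For $k=1,2,3$ the equation reads $\mu=1$, $\mu^2=\mu+1$ and $\mu^3=\mu^2+2\mu+2$. These give the stated values.

For $k\ge4$, let $m=k-1$. Then $m\rho(m)=\sum_{j=0}^m m!/(j!\,m^{m-j})$ is a sum of $m+1$ terms, each at most $1$. The terms $j=0$ and $j=1$ add up to
\[
\Big(1+\frac1m\Big)\frac{m!}{m^{m-1}}\le\Big(1+\frac1m\Big)\frac2m\le\frac89.
\]
Hence $\rho(m)<1$, and $\lambda_k<k-1$.

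For the asymptotics, fix $t>0$ and let $\mu_t=k-t\sqrt{k\ln k}$. The standard moderate-deviation estimate for the Poisson distribution gives $1-G(\mu_t)=k^{-t^2/2+o(1)}$. For $t>1$, the choice $\mu=\mu_t$ shows that $1-\alpha_k\le(t+o(1))\sqrt{(\ln k)/k}$. For the other direction, note that $1-\alpha_k\ge\max\{1-b,\,1-G(\lambda)\}$, and take $t<1$. If $\lambda\le\mu_t$, then $1-b\ge t\sqrt{(\ln k)/k}$. Otherwise $1-G(\lambda)\ge1-G(\mu_t)$, which exceeds $\sqrt{(\ln k)/k}$ for large $k$. Letting $t\to1$ completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:poisson}}\label{app:poisson}

\paragraph{The case $k\ge4$.}
We use Hoeffding's comparison theorem \cite[Theorem 4]{hoeffding}: if $X$ is a sum of $N$ independent Bernoulli variables with total mean $\mu$, and $r$ is an integer with $\mu\le r\le N$, then
\[
\Pr[X\le r]\ge\Pr[\mathrm{Bin}(N,\mu/N)\le r].
\]
Padding with variables that are identically zero and letting $N\to\infty$, we obtain $\Pr[X\le r]\ge\Pr[\Poi(\mu)\le r]$. In our case $p_v=y_v$, and $\mu=\sum_{v\in S}y_v\le\lambda<k-1$ by Lemma~\ref{lem:lambda}. So we may take $r=k-1$.

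\medskip
In the remaining cases, the parameters $p=p_v$ and $y=y_v\in[0,b]$ of each element are related by
\[
p=y\,\frac{G(\lambda)}{G(\lambda-y)}.
\]

\paragraph{The case $k\le2$.}
We claim that $G(\lambda)/G(\lambda-y)\le e^{-y/2}$ for $y\in[0,1]$. For $k=1$ the ratio is $e^{-y}$. For $k=2$ the claim is equivalent to $e^{-y/2}\le1-y/(1+\lambda)$. This holds at $y=0$, and it holds at $y=1$ because $e^{-1/2}<0.61<\lambda/(1+\lambda)$. By convexity it holds in between.

Consequently $p\le ye^{-y/2}\le2e^{-y/2}\sinh(y/2)=1-e^{-y}$. So $\Ber(p)$ is stochastically dominated by $\Poi(y)$, and the lemma follows by adding up independent variables.

\paragraph{The case $k=3$.}
Here $y\le\lambda/3<0.76$ and $\lambda-y>1.5$. The function
\[
-\frac{G'(\mu)}{G(\mu)}=\frac{\mu^2/2}{1+\mu+\mu^2/2}
\]
is increasing and equals $9/29>0.31$ at $\mu=1.5$. Integrating over $[\lambda-y,\lambda]$ gives $p\le ye^{-0.31y}$. The function $e^{0.31y}-y$ decreases on $[0,0.76]$ and exceeds $1/2$ at $0.76$. Therefore
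\begin{equation}\label{eq:odds}
\frac{p}{1-p}\le\frac{y}{e^{0.31y}-y}\le2y.
\end{equation}

We replace the variables $\Ber(p_v)$ by independent variables $\Poi(y_v)$, one at a time. It suffices to show that no replacement decreases the probability that the sum is at least $3$. Consider one replacement, with parameters $p$ and $y$. Let $W$ be the sum of all the other variables, and put $w_j=\Pr[W=j]$. The generating function of $W$ has the form
\[
w_0\,e^{\mu t}\prod_v\Big(1+\frac{p_v}{1-p_v}\,t\Big),
\]
where $\mu$ is the total mean of the Poisson variables in $W$ and the product runs over the Bernoulli ones. Let $L=\mu+\sum_vp_v/(1-p_v)$. Then $w_1=w_0L$ and $w_2\le w_0L^2/2$. By \eqref{eq:odds}, $L\le2\lambda<4.54$, and so $w_1\ge0.44\,w_2$. It follows that
\begin{align*}
\Pr[W+\Poi(y)\ge3]-\Pr[W+\Ber(p)\ge3]
&\ge w_2(1-e^{-y}-p)+w_1(1-e^{-y}-ye^{-y})\\
&\ge w_2\,e^{-y}\Big(e^y-1-ye^{0.69y}+0.44\,(e^y-1-y)\Big)\\
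&= w_2\,e^{-y}\sum_{j\ge2}\big(1.44-j\cdot0.69^{\,j-1}\big)\frac{y^j}{j!}.
\end{align*}
The quantity $j\cdot0.69^{\,j-1}$ equals $1.38$ at $j=2$ and $1.4283$ at $j=3$, and it decreases from then on. So every term of the series is nonnegative. \qed

\end{document}
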